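# A Short Convergence Proof for the Recursive Fréchet Mean on Non-Positively Curved Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fréchet mean of manifold-valued data can be estimated without optimization, by moving the current estimate a fraction $1/k$ of the way toward the $k$-th sample. Cheng, Ho, Salehian and Vemuri proved that this estimator converges on every complete, simply connected manifold of non-positive sectional curvature, with mean squared error at most the variance divided by $k$. Their proof uses two comparison theorems for triangles. Sturm's earlier proof uses the CAT(0) inequality and a variance inequality. We obtain the same theorem, with the same sharp constant, using none of these. Each new estimate is the zero of a vector field of the kind studied by Grove and Karcher, and differentiating this field along one geodesic gives the error recursion. Comparison geometry is replaced by a single short computation with the Jacobi equation, which we give in full.

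**Key words:** Fréchet expectation, inductive mean, law of large numbers, Jacobi field

## 1 Introduction

Diffusion tensors, covariance descriptors and many other features in imaging take values in a curved space, and tasks such as clustering and segmentation average them repeatedly. When the data arrive one at a time, one wants to update the average cheaply and to know that the updates approach the right point.

Let $\mathscr M$ be a complete, simply connected Riemannian manifold of non-positive sectional curvature, with distance $\mathbf d$. The Fréchet expectation $\mathbf m$ of an $\mathscr M$-valued random variable $\mathbf x$ is the minimizer of

$$F(\mathbf z)=\mathbf E\,\mathbf d^2(\mathbf z,\mathbf x). \tag{1}$$

In $\mathbb R^n$ it is estimated from samples $\mathbf x_1,\mathbf x_2,\dots$ by the running average

$$\mathbf m_k=\mathbf m_{k-1}+\tfrac1k(\mathbf x_k-\mathbf m_{k-1}). \tag{2}$$

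Reading Equation 2 as a step along a geodesic gives Sturm's inductive mean [2], which Cheng, Ho, Salehian and Vemuri [1] call the incremental Fréchet expectation estimator (iFEE). The main theorem of [1] says that it converges to $\mathbf m$ in mean square.

This note proves that theorem starting from an implicit form of Equation 2. The point $\mathbf m_k$ is the zero of the vector field

$$W_k(\mathbf z)=(k-1)(\mathbf m_{k-1}-\mathbf z)+(\mathbf x_k-\mathbf z), \tag{3}$$

and this remains true on $\mathscr M$ when differences are replaced by Riemannian logarithms. In $\mathbb R^n$, the length of $W_k(\mathbf z)$ is exactly $k$ times the distance from $\mathbf z$ to $\mathbf m_k$. In non-positive curvature it is at least that. Hence the error is controlled by the vector $W_k(\mathbf m)$, which is a sum of two independent terms, one of mean zero.

The geometric idea is Karcher's [4], and the final expansion of a square is the one used in [1]. Our contribution is to join the two, which removes the intermediate results on which the earlier proofs depend. Section 3 makes the comparison precise.

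## 2 Algorithm and Convergence Analysis

We use three facts from a first course in Riemannian geometry [5].

* **Cartan–Hadamard theorem.** Each map $\mathbf{Exp}_{\mathbf z}:\mathbf T_{\mathbf z}\to\mathscr M$ is a diffeomorphism. Its inverse $\mathbf{Log}_{\mathbf z}(\mathbf y)$ is smooth in $(\mathbf z,\mathbf y)$ and has length $\mathbf d(\mathbf z,\mathbf y)$.
* **First variation.** The gradient of $\mathbf z\mapsto\mathbf d^2(\mathbf z,\mathbf y)$ is $-2\,\mathbf{Log}_{\mathbf z}(\mathbf y)$.
* **Jacobi equation.** The variation field $J$ of a smooth family of geodesics with velocity $T$ satisfies $J''+R(J,T)T=0$. With this sign convention, non-positive curvature means $\langle R(J,T)T,J\rangle\le0$.

Our only assumption on $\mathbf x$ is that $F$ is finite, as the definition by Equation 1 requires. The density assumed in [1] is not needed. The triangle inequality gives

$$\big|\sqrt{F(\mathbf y)}-\sqrt{F(\mathbf z)}\big|\le\mathbf d(\mathbf y,\mathbf z)\le\sqrt{F(\mathbf y)}+\sqrt{F(\mathbf z)},$$

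so $F$ is continuous with compact sublevel sets and attains its minimum. Fix a minimizer $\mathbf m$ and put $\mathbf{Var}(\mathbf x)=F(\mathbf m)$. On the unit ball about $\mathbf m$, the gradient of $\mathbf d^2(\cdot,\mathbf x)$ is bounded by the integrable quantity $2(\mathbf d(\mathbf m,\mathbf x)+1)$. We may therefore differentiate under the expectation at the minimum, which gives

$$\mathbf E\,\mathbf{Log}_{\mathbf m}(\mathbf x)=0. \tag{4}$$

### 2.1 The Incremental Estimator as the Zero of a Vector Field

Let $\mathbf x_1,\mathbf x_2,\dots$ be independent copies of $\mathbf x$. The estimator is defined by two rules:

1. $\mathbf m_1=\mathbf x_1$.
2. For $k\ge2$, $\mathbf m_k=\gamma_k(1/k)$, where $\gamma_k:[0,1]\to\mathscr M$ is the geodesic from $\mathbf m_{k-1}$ to $\mathbf x_k$.

Thus $\mathbf m_k$ is a continuous function of $\mathbf x_1,\dots,\mathbf x_k$. Its mean squared error is $\mathbf{MSE}_{\mathbf m}(\mathbf m_k)=\mathbf E\,\mathbf d^2(\mathbf m_k,\mathbf m)$.

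For $k\ge2$, the manifold version of Equation 3 is

$$W_k(\mathbf z)=(k-1)\,\mathbf{Log}_{\mathbf z}(\mathbf m_{k-1})+\mathbf{Log}_{\mathbf z}(\mathbf x_k). \tag{5}$$

At $\mathbf z=\mathbf m_k$ the two logarithms equal $-\frac1k v$ and $\frac{k-1}{k}v$, where $v=\dot\gamma_k(1/k)$. Hence

$$W_k(\mathbf m_k)=0. \tag{6}$$

### 2.2 The Example of $\mathbb P(n)$

We will need to know how fast a logarithm changes as its base point moves. As an illustration, not used in the proof, we compute this on the space $\mathbb P(n)$ of symmetric positive-definite matrices with the metric $\langle U,V\rangle_{\mathbf M}=\operatorname{tr}(\mathbf M^{-1}U\mathbf M^{-1}V)$.

Take a unit-speed geodesic $c$ and a point $\mathbf Y$. After an isometry, $c(s)=e^{sH}$ with $H$ symmetric and $\sum H_{ij}^2=1$, and $\mathbf Y=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Then

$$\langle\mathbf{Log}_{c(s)}(\mathbf Y),\dot c(s)\rangle=\operatorname{tr}\big(H\log(e^{-sH/2}\,\mathbf Y e^{-sH/2})\big).$$

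By the usual divided-difference formula, the derivative of this expression at $s=0$ is

$$-\sum_{i,j}H_{ij}^2\;\frac{\lambda_i+\lambda_j}{2}\cdot\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j},$$

where the last quotient means $1/\lambda_i$ if $\lambda_i=\lambda_j$. The arithmetic mean of two positive numbers is at least their logarithmic mean, so the derivative is at most $-1$.

### 2.3 Convergence Analysis

The same bound holds on $\mathscr M$, and it is the only geometric estimate we need.

**Proposition 1.** *For every point $\mathbf y\in\mathscr M$ and every unit-speed geodesic $c$ in $\mathscr M$,*

$$\frac{d}{ds}\big\langle\mathbf{Log}_{c(s)}(\mathbf y),\dot c(s)\big\rangle\le-1.$$

The inner product measures how far ahead $\mathbf y$ appears to a traveler on $c$. In $\mathbb R^n$ it decreases at rate exactly one. The proposition is classical, and the appendix derives it directly from the Jacobi equation.

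**Theorem 1.** *Let $\mathscr M$ be a complete, simply connected Riemannian manifold of non-positive sectional curvature, and let $\mathbf x$ be an $\mathscr M$-valued random variable for which $F$ is finite. Then for every $k\ge1$,*

$$\mathbf{MSE}_{\mathbf m}(\mathbf m_k)\le\frac1k\,\mathbf{Var}(\mathbf x).$$

*In particular, $\mathbf m_k$ converges to $\mathbf m$ in mean square and in probability.*

*Proof.* Put $S_k=k\,\mathbf{Log}_{\mathbf m}(\mathbf m_k)$ and $X_k=\mathbf{Log}_{\mathbf m}(\mathbf x_k)$. Then $S_1=X_1$, and $W_k(\mathbf m)=S_{k-1}+X_k$ for $k\ge2$.

Fix $k\ge 2$, let $r=\mathbf d(\mathbf m,\mathbf m_k)$, and let $c$ be a unit-speed geodesic with $c(0)=\mathbf m$ and $c(r)=\mathbf m_k$. The function $h(s)=\langle W_k(c(s)),\dot c(s)\rangle$ has $h'\le-k$ by Proposition 1 and $h(r)=0$ by Equation 6. Therefore

$$\|S_k\|=kr\le h(0)\le\|S_{k-1}+X_k\|. \tag{7}$$

In particular, each $S_k$ is square integrable, by induction. The vector $X_k$ is independent of $S_{k-1}$ and has mean zero by Equation 4, so

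$$\mathbf E\|S_k\|^2\le\mathbf E\|S_{k-1}+X_k\|^2=\mathbf E\|S_{k-1}\|^2+\mathbf{Var}(\mathbf x).$$

Hence $k^2\,\mathbf{MSE}_{\mathbf m}(\mathbf m_k)=\mathbf E\|S_k\|^2\le k\,\mathbf{Var}(\mathbf x)$. Markov's inequality gives convergence in probability. $\square$

The bound is an equality in $\mathbb R^n$, so the constant is sharp. Uniqueness of the Fréchet expectation was not used. It follows from the theorem, since $\mathbf m_k$ converges to every minimizer of $F$.

The same lines also treat the batch estimator $\overline{\mathbf m}_k$, which minimizes $\sum_{i\le k}\mathbf d^2(\cdot,\mathbf x_i)$. It is a zero of the field $\sum_{i\le k}\mathbf{Log}_{\mathbf z}(\mathbf x_i)$. Using this field in place of $W_k$ gives $k\,\mathbf d(\overline{\mathbf m}_k,\mathbf m)\le\|X_1+\dots+X_k\|$, and hence the known bound $\mathbf{MSE}_{\mathbf m}(\overline{\mathbf m}_k)\le\mathbf{Var}(\mathbf x)/k$ [6].

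## 3 Related Work

Theorem 1 was first proved by Sturm [2, Theorem 4.7], for all complete CAT(0) spaces, and his proof is the simplest earlier one that we know. With $t=1/k$, it rests on the CAT(0) inequality

$$\mathbf d^2(\mathbf m_k,\mathbf m)\le(1-t)\,\mathbf d^2(\mathbf m_{k-1},\mathbf m)+t\,\mathbf d^2(\mathbf x_k,\mathbf m)-t(1-t)\,\mathbf d^2(\mathbf m_{k-1},\mathbf x_k) \tag{8}$$

and on the variance inequality

$$F(\mathbf z)\ge\mathbf{Var}(\mathbf x)+\mathbf d^2(\mathbf z,\mathbf m). \tag{9}$$

One takes expectations in Equation 8, estimates the negative term by Equation 9, and cancels it against parts of both positive terms. The sharp rate depends on Equation 9: with only $F\ge\mathbf{Var}(\mathbf x)$, the argument loses a factor $1+\frac12+\dots+\frac1k$. The elementary treatment for matrices by Bhatia and Karandikar [7] and the extension to non-identical distributions by Brunel and Serres [8] follow the same plan.

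On a manifold, Equation 8 must first be deduced from the sign of the sectional curvature. A short way is to prove Proposition 1, rewrite it as a bound on the second derivative of $\mathbf d^2$, and integrate twice. Equation 9 then comes from a second use of the CAT(0) inequality, on other triangles, and a passage to the limit. The proof in Section 2.3 needs only the first link of this chain. It integrates Proposition 1 once, along one geodesic, and has no negative term to estimate. It uses no convexity or growth property of $F$, only that the derivative vanishes at a minimum. The saving lies in never having to establish Equations 8 and 9. It relies on smoothness, so Sturm's argument is still needed for singular spaces, which are outside the scope of [1].

Cheng, Ho, Salehian and Vemuri [1] work in the tangent space at $\mathbf m$, and we follow them in using Equation 4 to remove the cross term. The inequality between the two ends of Equation 7 is the case $t=1/k$ of their Proposition 1. They obtain it by quoting the CAT(0) comparison of distances and Toponogov's comparison of angles, and then comparing two planar triangles in coordinates. The function $h$ replaces all three steps.

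The description of a center of mass as the zero of a weighted sum of logarithms is due to Grove and Karcher [3]. Our Proposition 1 is the non-positive curvature case of the standard Hessian comparison. Karcher [4, Section 1] integrated such estimates to bound the distance to a center of mass by the length of the field, and he has stressed that the field is more useful than the function being minimized [9]. The derivation of Equation 7 is his argument applied to two masses. We claim no new inequality, only this route to Theorem 1, which we have not seen elsewhere.

In the language of optimization, Proposition 1 says that $-\mathbf{Log}_{(\cdot)}(\mathbf y)$ is strongly monotone, and Equation 6 says that iFEE is a stochastic proximal point method. The proximal interpretation is known [10, 11], and Bianchi [12] and Pischke [13] analyze such methods for general strongly monotone fields by longer arguments. Almost sure convergence of inductive means under a first moment assumption, which we do not address, is proved in [14, 15].

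## 4 Conclusions

The convergence of iFEE, with its sharp rate, follows from three statements. The new estimate is a zero of $W_k$. The component of $W_k$ along any unit-speed geodesic decreases at rate at least $k$. The new sample contributes to $W_k(\mathbf m)$ an independent vector of mean zero. Only the second is a curvature estimate, and it comes straight from the Jacobi equation.

## APPENDIX

The following standard Jacobi field computation completes the argument.

**Proposition 1.** *For every point $\mathbf y\in\mathscr M$ and every unit-speed geodesic $c$ in $\mathscr M$, we have $\frac{d}{ds}\langle\mathbf{Log}_{c(s)}(\mathbf y),\dot c(s)\rangle\le-1$.*

*Proof.* Let $\Gamma(s,t)=\mathbf{Exp}_{c(s)}\big(t\,\mathbf{Log}_{c(s)}(\mathbf y)\big)$, $0\le t\le1$, be the smooth family of geodesics from $c(s)$ to $\mathbf y$. Fix $s$, put $J=\partial_s\Gamma$ and $T=\partial_t\Gamma$, and let a prime denote the covariant derivative in $t$. Then

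$$J(0)=\dot c(s),\qquad J(1)=0,\qquad J'(0)=D_s\,\mathbf{Log}_{c(s)}(\mathbf y),$$

the last because $D_t\partial_s\Gamma=D_s\partial_t\Gamma$. Since $D_s\dot c=0$, the derivative to be estimated is $\langle J'(0),J(0)\rangle$.

By the Jacobi equation and the sign of the curvature,

$$\langle J',J\rangle'=\|J'\|^2-\langle R(J,T)T,J\rangle\ge\|J'\|^2.$$

Integrate over $[0,1]$ and apply the Cauchy–Schwarz inequality in a parallel orthonormal frame:

$$-\langle J'(0),J(0)\rangle\ge\int_0^1\|J'\|^2\,dt\ge\Big\|\int_0^1J'\,dt\Big\|^2=\|J(0)\|^2=1.\qquad\square$$
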